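# Multi-Task Diffusion Incentives with Private Per-Task Costs: Tight Ratios under a Budget on the Bids

Claude

*Autonomous unpublished manuscript*

**Abstract.** In mobile crowdsourcing on a social network, a platform recruits seed workers to perform and spread several tasks. The auction of Guo, Ni, Wu and Du applies the budget to the accepted bids instead of the payments, and assumes that workers report their task sets honestly. We ask what this relaxed budget achieves when every worker has a private cost for every task. We consider additive costs, truthfulness in expectation, and a budget on the expected sum of the accepted bids.

With unlimited computation, the optimal approximation ratio is $1-1/e$, and unlimited payments do not improve it even for one worker. In polynomial time, for polynomially bounded task qualities, we obtain $1/2-\varepsilon$. If each single bid is a sufficiently small fraction of the budget, this mechanism can meet the budget in every outcome. When a bidder may control several accounts, $1/2$ is optimal unless NP = RP. Thus incentives alone and computation alone each permit $1-1/e$, while together they permit $1/2$. We also determine the payments needed. Let $\Delta$ be the normalized total quality and let $0<\lambda\le1$. With expected payments of $\lambda\ln\Delta+O(1)$ budgets, the two thresholds become $\lambda(1-e^{-1/\lambda})$ and $\lambda/(1+\lambda)$.

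## I. Introduction

A Mobile Crowdsourcing (MCS) platform with few registered workers can reach more participants by asking those workers to spread its tasks in a social network. Guo, Ni, Wu and Du [1] formalized this as the Multi-Task Diffusion Maximization (MT-DM) problem. In their auction, MT-DM-L, a worker claims a set of tasks and names one price. Winners are chosen greedily and receive their critical bids. The budget $D$ constrains the winning bids, so the payments may exceed it.

This design treats the claimed task sets as honest, because a winner has to perform what she claims. However, she can still claim too few tasks. Suppose there is one registered worker, who can perform all $m$ equally valuable tasks at a small positive cost each. MT-DM-L pays her $D$ for any nonempty claim. She therefore claims one task, and the platform obtains a $1/m$ fraction of the optimum.

This leads to our question. *How much diffusion can a budget on the bids guarantee when the cost of every task is private, and how much must the platform pay for it?*

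There are three difficulties. First, the bidders have many private parameters, so monotonicity and critical bids no longer suffice for truthfulness. Second, one bidder may supply almost all the value, so prices cannot be learned from her competitors. Third, the familiar impossibility proofs in budgeted procurement start from a limit on the payments, which is absent here.

Our mechanisms maximize the logarithm of a diffusion score minus the bids. The logarithm keeps the accepted bids within the budget. For the matching bounds, we show that a budget on the bids limits a bidder's profit in a hidden way: dividing all her costs by $e$ raises her utility by at most $D$. Averaged over many scales of cost, this acts like a budget on the payments.

The table gives the optimal ratios, up to an arbitrarily small $\varepsilon$. It assumes additive costs, with truthfulness and the budget both in expectation. The parameter $\Delta$ equals the number of users times the number of tasks when all qualities are equal.

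| Expected total payment | Unlimited computation | Time polynomial in the input and $\Delta$ |
|---|---|---|
| unrestricted | $1-1/e$ | $1/2$ |
| $(\lambda\ln\Delta+O(1))D$, $\ 0<\lambda\le1$ | $\lambda(1-e^{-1/\lambda})$ | $\lambda/(1+\lambda)$ |

The mechanisms work for any public grouping of accounts into bidders. The impossibility results in the middle column need only one worker. Those in the last column assume NP $\ne$ RP and use a bidder with many accounts, such as an agency.

**Organization.** Section II reviews earlier work, and Section III defines the problem. Section IV gives the incentive mechanism, and Section V supplies its two diffusion scores. Section VI proves the matching bounds. Section VII states the main theorem, and Section VIII concludes.

## II. Related Work

*Information Diffusion in Social Networks.* Kempe *et al.* [2] showed that influence spread is monotone and submodular. It can be estimated by reverse reachable sets [3], including in weighted [4] and multi-task [1] settings. With known costs, sampling and Sviridenko's algorithm [5] give a $(1-1/e-\varepsilon)$ approximation under a knapsack constraint. Feige [6] proved that $1-1/e$ is optimal for coverage unless P = NP. We use an extension of his theorem stated by Ezra *et al.* [7].

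*Procurement under a Budget.* Singer [8] introduced mechanisms with a budget on the payments. For single-item sellers and additive values in large markets, Anari *et al.* [9] proved that the optimal ratio is $1-1/e$. Chan and Chen [10] showed that a multi-unit seller forces a logarithmic loss.

Neogi *et al.* [11] studied multi-item sellers. They obtained constant ratios against a benchmark that discards one seller, and logarithmic ratios against the true optimum when each item is affordable. They also point out that with one item per seller and unrestricted payments, the exact optimum is truthfully implementable, whereas with several items a good approximation is no longer guaranteed [11, footnote 7]. Anagnostides *et al.* [12] studied payment rules without bidding. Their price of anarchy is $2$ for binary actions in large markets and logarithmic for combinatorial actions.

*Techniques Used Here.* Our payments are of Vickrey–Clarke–Groves type. The other borrowed ideas are as follows.

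- The logarithm of the potential function in [12] is close to our objective, and their factor-2 argument resembles the proof of Theorem 1.
- The concave coverage score comes from the convex rounding of Dughmi *et al.* [13]. Our rounding step is pipage, or dependent, rounding [14], [15].
- The weights in Theorem 2 adapt the minimax-regret prices of Bergemann and Schlag [16]. Procurement by shares of the value is studied in [17].
- For $\lambda=1$, the cost profile in Theorem 3 discretizes the hard distribution of [9]. Summing incentive constraints along a chain of costs appears in [10].

Separations between efficient algorithms and efficient truthful-in-expectation mechanisms are known for other problems, such as exact public projects with coverage valuations [18].

Our results differ from the closest works [1], [9]–[12] in three ways. (1) We obtain constant ratios against the true optimum for multi-parameter bidders, even with a monopolist, by using the budget of [1]. (2) Our bounds of $1-1/e$ and $1/2$ hold with unlimited payments, and both are tight. (3) We determine the leading constant of the overpayment needed for each ratio.

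## III. System Models & Problem Formulation

### A. Preliminaries of Social Networks

Let $G=(V,E)$ be a directed graph with $n$ users, let $V_R\subseteq V$ be the registered users, and let $T=\{1,\dots,m\}$ be the tasks. In the Multi-Task Independent Cascade model [1], each task has its own copy of $G$, called its layer. Every edge of a layer is live independently with a given probability. User $v$ has quality $q_j(v)\ge0$ for task $j$.

An *assignment* is a pair in $N=V_R\times T$. For $S\subseteq N$, let $S^j=\{v:(v,j)\in S\}$. Up to a scaling factor, the Multi-Task Diffusion Function of [1] is
$$f(S)=\sum_{j\in T}\sum_{v\in V}q_j(v)\Pr[\,S^j\text{ reaches }v\text{ by live edges of layer }j\,].$$
It is monotone and submodular, and $f(\emptyset)=0$.

We assume that $q_j(v)>0$ for all $(v,j)\in N$, and scale the smallest of these qualities to $1$. Put
$$\Delta=\sum_{j\in T}\sum_{v\in V}q_j(v).$$
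Then $1\le f(S)\le\Delta$ for every nonempty $S$. With unit qualities, $\Delta=nm$.

### B. Reverse Auction Model

The registered users are publicly partitioned among bidders. Bidder $i$ owns the set $N_i$ of assignments of her users. In [1], each bidder is one user.

Each assignment $a$ has a private cost $c_a\in[0,\infty]$, where $\infty$ means that it cannot be performed. Costs add up: $c(S)=\sum_{a\in S}c_a$. This covers the costs simulated in [1], where a worker has a task set and one unit price. We use the convention $0\cdot\infty=0$.

A mechanism receives bids $b=(b_a)_{a\in N}$ and returns a random set $S\subseteq N$ and payments $p_i$. The utility of bidder $i$ is $p_i-c(S\cap N_i)$.

For $0<\eta<1$, we say that bids are *$\eta$-small* if all costs and bids are restricted to $[0,\eta D]\cup\{\infty\}$. The analysis in [1] makes the stronger assumption that the bid for a worker's whole task set is small compared with $D$.

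### C. Problem Definition

Let $\mathrm{OPT}(b)=\max\{f(O):b(O)\le D\}$. We use the following properties.

- **Truthfulness:** reporting her costs maximizes each bidder's expected utility, whatever the others bid.
- **Individual rationality:** a truthful bidder has nonnegative expected utility. Our mechanisms give her nonnegative utility in every outcome.
- **Budget:** the *expected budget* requires $\mathbb E[b(S)]\le D$. The *hard budget* requires $b(S)\le D$ in every outcome.
- **Overpayment rate $\lambda$:** $\mathbb E[\sum_i p_i]\le(\lambda\ln\Delta+K)D$, for a constant $K$ independent of the instance and the bids.
- **Computational efficiency:** the expected running time is polynomial in the input length and $\Delta$.

**Problem 1.** Find the largest $\alpha$ for which a truthful, individually rational mechanism meets the budget and has $\mathbb E[f(S)]\ge\alpha\,\mathrm{OPT}(b)$ on all instances. We call $\alpha$ the *ratio* of the mechanism.

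Numerical inputs and the parameters $\lambda,\eta$ are taken to be rational.

## IV. Incentive Mechanism for Private Per-Task Costs

### A. Mechanism Design

Fix a rational $\tau\in(0,1]$ and an integer $M\ge1$. Put $B=\tau D$ and $\delta=1/M$.

We use a piecewise linear logarithm, so that all optimization can be done exactly. Let $z_h=\delta(1+\delta)^h-\delta$ for $h\ge0$. Let $\Lambda$ be continuous, with $\Lambda(0)=0$ and slope $B/(z_h+\delta)$ on $[z_{h-1},z_h]$. Extend the first piece to the negative numbers. Then $\Lambda$ is increasing and concave, and every supergradient $\ell$ at a point $z\ge0$ satisfies
$$\frac{B}{(1+\delta)(z+\delta)}\le\ell\le\frac{B}{z+\delta}.\tag{1}$$
In particular, $\Lambda(z)\le B\ln(1+z/\delta)$ for $z\ge 0$.

**Definition 1 (Scored range).** A scored range is a polytope of *plans*, chosen independently of the bids. Each plan $\pi$ has a vector of marginals $x(\pi)\in[0,1]^N$, which is linear in $\pi$. It also has a score $\Phi(\pi)\in[0,\Delta]$, which is concave and piecewise linear in $\pi$. We require two properties.

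1. Some plan has $x=0$ and $\Phi=0$.
2. For each plan $\pi$ and bidder $i$, there is a plan $\pi_{-i}$ whose marginals are zero on $N_i$ and unchanged elsewhere. The losses $d_i=\Phi(\pi)-\Phi(\pi_{-i})$ are nonnegative and satisfy $\sum_i d_i\le\Phi(\pi)$.

**Algorithm 1 (Log-Auction).**

1. Find a plan $\pi^*$ that maximizes $\Lambda(\Phi(\pi))-b\cdot x(\pi)$. Let $W$ be the maximum.
2. For each bidder $i$, let $W_i$ be the maximum over plans whose marginals vanish on $N_i$.
3. Draw a set $S$ with $\Pr[a\in S]=x_a(\pi^*)$ for all $a$.
4. Pay $p_i=b(S\cap N_i)+W-W_i$.

The joint distribution in step 3 may depend on the bids. We will use this freedom to meet the hard budget.

### B. Mechanism Analysis

Write $x^*=x(\pi^*)$ and $\Phi^*=\Phi(\pi^*)$.

**Lemma 1.** *Log-Auction is truthful, and it is individually rational in every outcome.*

*Proof.* Since costs are additive, the expected utility of bidder $i$ is
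$$\Lambda(\Phi^*)-(c_i,b_{-i})\cdot x^*-W_i,$$
where $(c_i,b_{-i})$ combines her true costs with the other bids. The term $W_i$ does not depend on her bids. A truthful report makes step 1 maximize the remaining terms. Her utility is then $W-W_i\ge0$ in every outcome. ∎

**Lemma 2.** *There is a number $\ell$ satisfying (1) at $z=\Phi^*$ such that $\pi^*$ maximizes $\ell\,\Phi(\pi)-b\cdot x(\pi)$. Moreover, $b\cdot x^*\le B$.*

*Proof.* The function $C(z)=\inf\{b\cdot x(\pi):\Phi(\pi)\ge z\}$ is convex, with values in $[0,\infty]$. Since $\Lambda$ is increasing, $C(\Phi^*)=b\cdot x^*$ and $\Phi^*$ maximizes $\Lambda-C$.

As $\Lambda$ is finite everywhere, the subdifferential sum rule gives a supergradient $\ell$ of $\Lambda$ at $\Phi^*$ that is also a subgradient of $C$ there. Thus every plan satisfies
$$b\cdot x(\pi)\ge C(\Phi(\pi))\ge b\cdot x^*+\ell\,(\Phi(\pi)-\Phi^*).$$
This is the first claim. Taking the plan with $x=0$ and $\Phi=0$ gives $b\cdot x^*\le\ell\,\Phi^*\le B$. ∎

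**Lemma 3.** *The expected total payment is at most $B\ln(1+\Delta/\delta)$. Hence Log-Auction has overpayment rate $\tau$. If every loss at $\pi^*$ satisfies $d_i\le\sigma\Phi^*$ for some $\sigma<1$, the expected total payment is at most $B/(1-\sigma)$.*

*Proof.* Using $\pi^*_{-i}$ as a candidate for $W_i$ gives
$$\mathbb E[p_i]\le\Lambda(\Phi^*)-\Lambda(\Phi^*-d_i).\tag{2}$$
If $\Phi^*=0$, the right side is zero. Otherwise, concavity and $\Lambda(0)=0$ bound it by $(d_i/\Phi^*)\Lambda(\Phi^*)$. The sum over bidders is therefore at most
$$\Lambda(\Phi^*)\le B\ln(1+\Delta/\delta)\le B\bigl(\ln\Delta+\ln(2/\delta)\bigr).$$
If $d_i\le\sigma\Phi^*$, then (1) bounds the right side of (2) by $Bd_i/((1-\sigma)\Phi^*)$. Summing proves the last claim. ∎

Thus the logarithmic overpayment arises only when some bidder is hard to replace.

## V. Diffusion Scores

### A. Multi-Task Sampling

We use a variant of the multi-task reverse reachable sets of [1]. Choose $(v,j)$ with probability $q_j(v)/\Delta$, sample the live edges of layer $j$, and record
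$$R=\{(v',j)\in N:v'\text{ reaches }v\}.$$
Before reading the bids, draw $\theta=\lceil\Delta^2M^2(|N|+M)\rceil$ independent sets of this kind. Below, sums over $R$ range over this sample. Define
$$\hat f(S)=\frac{\Delta}{\theta}\sum_R\mathbb I[S\cap R\ne\emptyset].$$
This is an unbiased estimate of $f(S)$. By Hoeffding's inequality and a union bound, the event
$$|\hat f(S)-f(S)|\le\delta\quad\text{for all }S\subseteq N\tag{3}$$
fails with probability at most $2^{|N|+1}e^{-2(|N|+M)}\le\delta$.

The next lemma implements step 3 of Log-Auction by the standard method of [14], [15].

**Lemma 4.** *Let $x\in[0,1]^N$ with $b\cdot x<\infty$. In expected polynomial time we can draw a set $S$ with marginals $x$ such that*
$$\Pr[S\cap R=\emptyset]\le\prod_{a\in R}(1-x_a)\quad\text{for all }R\subseteq N.$$
*If bids are $\eta$-small, then $b(S)\le b\cdot x+\eta D$ in every outcome.*

*Proof.* Suppose two fractional coordinates $a,a'$ have positive bids. Consider the line through $x$ on which they change by $\xi/b_a$ and $-\xi/b_{a'}$. Move to one of its two endpoints in the cube, with probabilities that make the expected move zero.

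This step preserves $b\cdot x$ and makes another coordinate integral. Each product $\prod_{a''\in R}(1-x_{a''})$ is concave in $\xi$, so its expectation does not increase.

Repeat until at most one fractional coordinate has a positive bid. Then round the remaining coordinates independently. This last step preserves the marginals and the expected products, and it adds at most one finite bid to the total. ∎

### B. A Score Computable in Polynomial Time

Let $\varphi$ interpolate linearly between the values $\varphi(h\delta)=1-(1+\delta)^{-h}$ for $h=0,1,2,\dots$. Its slope on $[h\delta,(h+1)\delta]$ is $(1+\delta)^{-h-1}$. Thus $\varphi$ is increasing and concave, with $\varphi(0)=0$, and
$$\varphi(y)\le1-e^{-y},\qquad 1-\varphi(y)\le(1+\delta)\,\varphi'_+(y).\tag{4}$$
Here $\varphi'_+$ is the right derivative. The first inequality holds at the breakpoints because $1+\delta\le e^\delta$, and between them because $1-e^{-y}$ is concave.

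Take the plans to be the vectors $x\in[0,1]^N$, with score
$$\Phi(x)=\frac{\Delta}{\theta}\sum_R\varphi(x(R)),\qquad x(R)=\sum_{a\in R}x_a.$$
This is a scored range. Indeed, if the bidders contribute amounts $y_i$ to $y=x(R)>0$, concavity gives $\varphi(y)-\varphi(y-y_i)\le(y_i/y)\varphi(y)$. Summing over $i$ and $R$ gives property 2.

**Theorem 1.** *With this score and the rounding of Lemma 4, Log-Auction runs in expected time polynomial in the input length, $\Delta$ and $M$. Its ratio is at least $\tau/(1+\tau)-5\delta$. If bids are $\eta$-small and $\tau\le1-\eta$, it meets the hard budget.*

*Proof.* Only $M|N|$ pieces of $\varphi$ and $O(M\log(2M\Delta))$ pieces of $\Lambda$ are relevant. Both functions are concave and increasing, so steps 1 and 2 are linear programs of polynomial size. The hard budget follows from Lemmas 2 and 4.

Let $O$ attain $\mathrm{OPT}(b)$. We may assume $O\ne\emptyset$, so $\mathrm{OPT}(b)\ge1$. Fix the sample, and put
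$$F=\frac{\Delta}{\theta}\sum_R\Bigl(1-\prod_{a\in R}(1-x^*_a)\Bigr).$$
Lemma 4 and (4) give $\mathbb E[\hat f(S)]\ge F\ge\Phi^*$.

Let $O_0=\{a\in O:x^*_a<1\}$. The coordinates in $O_0$ can all be increased by the same small amount. By Lemma 2, this cannot increase $\ell\Phi-b\cdot x$. Hence
$$\ell\cdot\frac{\Delta}{\theta}\sum_R|R\cap O_0|\,\varphi'_+(x^*(R))\le b(O_0)\le D.$$
Together with (1) and (4), this gives
$$\frac{\Delta}{\theta}\sum_{R:\,R\cap O_0\ne\emptyset}\bigl(1-\varphi(x^*(R))\bigr)\le\frac{(1+\delta)^2}{\tau}(\Phi^*+\delta).\tag{5}$$

A set $R$ that meets $O\setminus O_0$ contributes its full weight $\Delta/\theta$ to $F$. A set that meets $O_0$ contributes at least a $\varphi(x^*(R))$ fraction of that weight. Therefore (5) implies
$$\hat f(O)\le F+\frac{(1+\delta)^2}{\tau}(F+\delta)\le(1+\delta)^2\,\frac{1+\tau}{\tau}\,(F+\delta).$$

Write $\beta=\tau/(1+\tau)\le1/2$. We may assume $\beta\ge5\delta$. Since $(1+\delta)^{-2}\ge1-2\delta$, we have $F\ge(\beta-\delta)\hat f(O)-\delta$. For a sample satisfying (3), it follows that
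$$\mathbb E[f(S)]\ge(\beta-\delta)(\mathrm{OPT}(b)-\delta)-2\delta\ge(\beta-4\delta)\,\mathrm{OPT}(b).$$
The event (3) has probability at least $1-\delta$, which proves the ratio. ∎

Lemmas 1–3 hold for every sample, and the sample is independent of the bids. Thus sampling error affects only the ratio.

### C. A Score for Unlimited Computation

Now let a plan be a list $(\pi_1,\dots,\pi_M)$ of distributions on subsets of $N$. The set $S$ is drawn from their uniform mixture, which defines $x(\pi)$. Put
$$\rho_h=1-(1+\delta/\tau)^{-h},\qquad \Phi(\pi)=\delta\sum_{h=1}^M\rho_h\,\mathbb E_{S\sim\pi_h}[f(S)].$$
The plan $\pi_{-i}$ deletes $N_i$ from every set. Submodularity gives $\sum_i(f(S)-f(S\setminus N_i))\le f(S)$, so this is a scored range.

**Theorem 2.** *For every $\varepsilon>0$ and all sufficiently large $M$, depending only on $\tau$ and $\varepsilon$, Log-Auction with this score has ratio at least $\tau(1-e^{-1/\tau})-\varepsilon$.*

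*Proof.* Let $\mu_h=\mathbb E_{S\sim\pi^*_h}[f(S)]$. The expected diffusion is $\mu=\delta\sum_h\mu_h$, and $\Phi^*\le\mu$. With $\ell$ from Lemma 2, define
$$w(\rho)=\max_{S\subseteq N}\{\rho f(S)-b(S)/\ell\}.$$
By that lemma, $\pi_h^*$ is supported on maximizers for $w(\rho_h)$. Evaluating those sets at $\rho_{h-1}$ gives
$$w(\rho_h)-w(\rho_{h-1})\le(\rho_h-\rho_{h-1})\mu_h=\frac{\delta}{\tau}(1-\rho_h)\mu_h.$$
Since $w(\rho_0)=w(0)=0$, summation gives $\tau w(\rho_M)\le\mu-\Phi^*$.

On the other hand, an optimal set and (1) give
$$\tau w(\rho_M)\ge\tau\rho_M\,\mathrm{OPT}(b)-B/\ell\ge\tau\rho_M\,\mathrm{OPT}(b)-(1+\delta)(\Phi^*+\delta).$$
Combining the two bounds and using $\Phi^*\le\mu$, we obtain
$$\tau\rho_M\,\mathrm{OPT}(b)\le(1+\delta)(\mu+\delta).$$
As $\mathrm{OPT}(b)$ is zero or at least one, the ratio is at least $\tau\rho_M/(1+\delta)-\delta$. Finally, $\rho_M\to1-e^{-1/\tau}$ as $M\to\infty$. ∎

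**Remark 1.** If $f$ is additive, as it is for one registered user, the expected diffusion depends only on the marginals. We may then draw $S$ by Lemma 4. Thus, for additive $f$, $\eta$-small bids and $\tau\le1-\eta$, Theorem 2 holds with the hard budget.

## VI. Limits of Truthful Mechanisms

### A. What a Budget on the Bids Implies

Fix $\eta\in(0,1)$. Consider a truthful mechanism that meets the expected budget on $\eta$-small bids. Let one bidder own all of $N$, and fix an integer $k\ge1$.

In this section, a vector $c\in(0,\eta]^m$ denotes the bid that prices every assignment of task $j$ at $Dc_j/k$. For a truthful report $c$, put
$$y_j(c)=\mathbb E|S^j|/k,\qquad u(c)=\mathbb E[p]/D-c\cdot y(c).$$
The budget and truthfulness give
$$c\cdot y(c)\le1,\qquad u(c')\ge u(c)+(c-c')\cdot y(c).\tag{6}$$
In particular, $u$ is nonincreasing in every coordinate.

**Lemma 5.** *For $0<\gamma\le1$, we have $u(\gamma c)-u(c)\le\ln(1/\gamma)$.*

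*Proof.* For $0<\gamma_1<\gamma_2\le1$, the inequalities (6) give
$$u(\gamma_1c)-u(\gamma_2c)\le(\gamma_2-\gamma_1)\,c\cdot y(\gamma_1c)\le\frac{\gamma_2-\gamma_1}{\gamma_1}.$$
Sum this over a partition of $[\gamma,1]$ and let the mesh tend to zero. ∎

We next lower the costs along a different path, on which more and more tasks become affordable.

**Definition 2 (Profile).** A profile is an array $r_{t,j}$, for integers $1\le j\le t$, such that
$$0\le r_{t+1,j}\le r_{t,j}\le4/t,\qquad\sum_{j\le t}r_{t,j}\le1.$$

Given a profile, a number $\delta\in(0,1)$ and an integer $s\ge4/\eta$, define for $s\le t\le m$
$$c^t_j=\begin{cases}\delta/t+(1-\delta)r_{t,j},&j\le t,\\ \eta,&j>t.\end{cases}$$
These bids are coordinatewise nonincreasing in $t$, and their coordinates lie in $[\delta/m,\eta]$. The profile conditions and the budget give
$$\sum_{j\le t}c^t_j\le1,\qquad\sum_{j>t}y_j(c^t)\le1/\eta.\tag{7}$$

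**Lemma 6.** *Let $0<\lambda\le1$ and $\lambda'=\lambda(1+2\delta)/(1-\delta)$. Suppose one of the following holds.*

- *(A) $\lambda=1$, with no assumption on payments.*
- *(B) The mechanism is individually rational and has overpayment rate $\lambda$ with constant $K$, and $\Delta\le m^{1+\delta}$.*

*There is an $m_0$, depending only on $\lambda,\delta,s$ and, in case (B), on $K$, with the following property. If $m\ge m_0$, then some $t$ with $s\le t<m$ satisfies*
$$(t+2)\sum_{j\le t}(r_{t,j}-r_{t+1,j})\,y_j(c^t)\le\lambda'.\tag{8}$$

*Proof.* Suppose (8) fails for every such $t$. By (6),
$$u(c^{t+1})-u(c^t)\ge(1-\delta)\sum_{j\le t}(r_{t,j}-r_{t+1,j})\,y_j(c^t)>\frac{\lambda(1+2\delta)}{t+2}.$$
Summing over $t$ gives
$$u(c^m)-u(c^s)\ge\lambda(1+2\delta)\ln\frac{m+2}{s+2}.\tag{9}$$

In case (A), monotonicity and Lemma 5 bound the left side by
$$u\bigl((\delta/m)\mathbf 1\bigr)-u(\eta\mathbf 1)\le\ln(m/\delta).$$
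In case (B), we have $u(c^s)\ge0$ and $u(c^m)\le\lambda(1+\delta)\ln m+K$. Either bound contradicts (9) for large $m$. ∎

### B. Unlimited Computation

**Theorem 3.** *Fix $\eta\in(0,1)$ and $\lambda\in(0,1]$. A truthful mechanism that meets the expected budget has ratio at most $1-1/e$. If it is also individually rational with overpayment rate $\lambda$, its ratio is at most $\lambda(1-e^{-1/\lambda})$. Both bounds hold for instances with one user, unit qualities and $\eta$-small bids.*

*Proof.* For the first claim, set $\lambda=1$ and use case (A) of Lemma 6. For the second, use case (B).

Take a graph with one node and $k=1$. Then $f(S)=|S|$, $\Delta=m$ and $y_j\le1$. By (7), the optimum at bid $c^t$ is at least $t$.

Put $\omega=e^{-1/\lambda}$ and $Z=1-\omega-\omega/\lambda$. Since $(1+z)e^{-z}$ decreases for $z\ge1$, we have $Z\ge1-2/e>1/4$. Define $r_{t,1}=0$ and
$$r_{t,j}=\frac1Z\max\Bigl\{0,\ \frac1t-\frac{\omega}{j-1}\Bigr\}\qquad(2\le j\le t).$$
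These numbers are nonincreasing in $t$ and at most $4/t$. Comparing a left Riemann sum with its integral gives
$$\sum_{j\le t}r_{t,j}\le\frac1Z\int_{\omega t}^t\Bigl(\frac1t-\frac\omega z\Bigr)dz=1.$$
So they form a profile.

Let $m\ge m_0$, and take $t$ from Lemma 6. For $1+\omega(t+1)\le j\le t$, we have
$$r_{t,j}-r_{t+1,j}=\frac{1}{Zt(t+1)}.$$
By (8), these tasks contribute at most $\lambda'Zt$ to the expected diffusion. There are at most $\omega t+2$ smaller indices $j$, and each contributes at most one. By (7), the tasks $j>t$ contribute at most $1/\eta$. Hence the ratio is at most
$$\omega+\lambda'Z+\frac{2+1/\eta}{s}.$$
Let $s\to\infty$ and $\delta\to0$. The bound tends to $\omega+\lambda Z=\lambda(1-\omega)$. ∎

### C. Polynomial Time

We use the following extension of Feige's theorem [6].

**Lemma 7 ([7, Proposition 3.2]).** *Fix $Y>1$ and $0<\delta<1/e$. The input is an integer $k$ and a family $A$ of subsets of a universe $U$, each of size $|U|/k$. For $P\subseteq A$, let $\mathrm{cov}(P)$ be the fraction of $U$ covered by $P$. It is NP-hard to distinguish the following cases.*

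- *YES: some $P$ of size $k$ has $\mathrm{cov}(P)=1$.*
- *NO: every $P$ of size at most $Yk$ has $\mathrm{cov}(P)\le1-e^{-|P|/k}+\delta$.*

We take $Y=\ln(1/\delta)$. The NO inequality then holds for every $P$, because its right side exceeds one when $|P|>Yk$.

**Theorem 4.** *Assume NP $\ne$ RP, and fix $\eta\in(0,1)$ and $\lambda\in(0,1]$. Allow a bidder to control several users. An efficient truthful mechanism that meets the expected budget has ratio at most $1/2$. If it is also individually rational with overpayment rate $\lambda$, its ratio is at most $\lambda/(1+\lambda)$. Both bounds hold for instances with one bidder, unit qualities, edge probabilities equal to one and $\eta$-small bids.*

*Proof.* Again, set $\lambda=1$ for the first claim. Put $\beta=\lambda/(1+\lambda)$, and suppose the ratio is $\beta+\varepsilon$ for some $\varepsilon>0$. We will choose a small constant $\delta$, with $1/\delta$ an integer, and a large constant $s$.

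*The network.* Take an instance of Lemma 7. Create one registered user for each member of $A$, and give all of them to one bidder. Create $L=|A|/\delta$ unregistered users for each element of $U$. In every layer, join each set to all copies of its elements by edges of probability one.

Use unit qualities and $m=\max\{m_0,n^{1/\delta}\}$ tasks. The instance has polynomial size, and $\Delta=nm\le m^{1+\delta}$. Define the normalized diffusion
$$\bar f(S)=\frac{f(S)}{L|U|}=\sum_{j=1}^m\Bigl(\mathrm{cov}(S^j)+\frac{|S^j|}{L|U|}\Bigr).$$
The $j$th summand is at most $\mathrm{cov}(S^j)+\delta$. It is also at most $2|S^j|/k$, since each set covers a $1/k$ fraction of $U$ and $|U|\ge k$.

*The bids.* Put
$$g_j=\lceil j^\lambda\rceil,\qquad\Gamma_t=\sum_{j\le t}g_j,\qquad r_{t,j}=g_j/\Gamma_t.$$
For $j\le t$ we have $g_j\le2t^\lambda$, and $\Gamma_t\ge t^{1+\lambda}/(1+\lambda)$. Thus $r_{t,j}\le4/t$, and this is a profile. Its entries are rational and computable in polynomial time.

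Since $\Gamma_t=(1+o(1))\,t^{1+\lambda}/(1+\lambda)$, we have
$$(t+2)(r_{t,j}-r_{t+1,j})=\frac{(t+2)\,g_j\,g_{t+1}}{\Gamma_t\Gamma_{t+1}}\ge(1-o(1))\frac{(1+\lambda)^2}{t}\Bigl(\frac jt\Bigr)^\lambda.\tag{10}$$
Here and below, $o(1)$ tends to zero as $t\to\infty$, uniformly in $j$ and in the instance.

*The YES case.* Use the $k$ covering sets as the seeds of each of the first $t$ tasks. By (7), their total bid under $c^t$ is at most $D$. Therefore, for every $t$ with $s\le t<m$, the mechanism's output on $c^t$ satisfies
$$\mathbb E[\bar f(S)]\ge(\beta+\varepsilon)t.\tag{11}$$

*The NO case.* Take $t$ from Lemma 6, and write $y_j=y_j(c^t)$ and $\zeta_j=(j/t)^\lambda$. By (8) and (10),
$$\sum_{j\le t}\zeta_jy_j\le(1+o(1))\frac{\lambda't}{(1+\lambda)^2}.\tag{12}$$
For $0<\zeta\le1$, the function $1-e^{-y}-\zeta y$ is maximized at $y=-\ln\zeta$. Hence
$$1-e^{-y}\le\zeta y+\psi(\zeta),\qquad\text{where }\psi(\zeta)=1-\zeta+\zeta\ln\zeta.$$
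The function $\psi$ decreases on $(0,1]$, so
$$\sum_{j\le t}\psi(\zeta_j)\le t\int_0^1\psi(z^\lambda)\,dz=t\Bigl(\beta-\frac{\lambda}{(1+\lambda)^2}\Bigr).\tag{13}$$

Apply the NO inequality and Jensen's inequality to the first $t$ tasks, and apply (7) to the others. Then (12) and (13) give
$$\begin{aligned}
\mathbb E[\bar f(S)]&\le\sum_{j\le t}(1-e^{-y_j})+2\delta t+\frac2\eta\\
&\le t\Bigl(\beta+\frac{(1+o(1))\lambda'-\lambda}{(1+\lambda)^2}+2\delta+\frac{2}{\eta s}\Bigr).
\end{aligned}$$
Choose $\delta$ small enough and then $s$ large enough, depending only on $\varepsilon,\lambda,\eta$. Since $t\ge s$, we obtain
$$\mathbb E[\bar f(S)]\le(\beta+\varepsilon/2)t.\tag{14}$$

*The test.* The value $\bar f(S)$ is computable in polynomial time and lies in $[0,2m]$. Run the mechanism polynomially many times on each bid $c^t$. By Hoeffding's inequality, with probability at least $0.9$ all the expectations are estimated with error below $\varepsilon/4$. Answer YES exactly when the estimate exceeds $(\beta+3\varepsilon/4)t$ for every $t$.

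By (11) and (14), the answer is correct whenever the estimates are accurate. Stopping the test after ten times its polynomial bound on expected time adds at most $0.1$ to the error probability. Thus NP $\subseteq$ BPP, which implies NP = RP [19]. ∎

**Remark 2.** The proof of the bound $1/2$ neither computes payments nor uses individual rationality. Consider an allocation rule whose marginals maximize $\Psi(x)-b\cdot x$, where $\Psi$ and its domain are independent of the bids. Paying $\Psi(x)$ makes this rule truthful for a single owner of all accounts. So, unless NP = RP, no efficient rule of this maximal-in-range form that meets the expected budget exceeds $1/2$, even when every bidder is one user.

## VII. Final Guarantees

**Theorem 5 (Main Theorem).** *Consider additive private costs and mechanisms that are truthful in expectation, individually rational, and meet the expected budget. Fix $\lambda\in(0,1]$.*

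1. *The supremum of the ratios with overpayment rate $\lambda$ is $\lambda(1-e^{-1/\lambda})$. With unrestricted payments it is $1-1/e$. Both statements hold whether or not bidders may control several users.*
2. *For every $\varepsilon>0$, an efficient mechanism with overpayment rate $\lambda$ has ratio at least $\lambda/(1+\lambda)-\varepsilon$. For $\eta$-small bids, the hard budget can be met at a further loss of at most $\eta$ in the ratio.*
3. *If NP $\ne$ RP and bidders may control several users, the supremum for efficient mechanisms with overpayment rate $\lambda$ is $\lambda/(1+\lambda)$. With unrestricted payments it is $1/2$.*

*Proof.* Run Log-Auction with $\tau=\lambda$ and large $M$. Lemmas 1–3 give truthfulness, individual rationality, the expected budget and the overpayment rate. Theorems 1 and 2 give the ratios.

For the hard budget, use $\tau=\min\{\lambda,1-\eta\}$ in Theorem 1. The function $\tau/(1+\tau)$ has derivative at most one, so this loses at most $\eta$.

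Theorems 3 and 4 give the matching bounds. ∎

## VIII. Conclusion & Future Work

A budget on the bids permits a constant fraction of the optimal diffusion under private additive costs, even when one bidder is indispensable. Larger payments improve the guarantee until they reach about $D\ln\Delta$, and further payments do not help. With the budget in expectation, the final thresholds are $1-1/e$ for unlimited computation and, for bidders with several accounts, $1/2$ in polynomial time unless NP = RP.

Two cases remain open. First, when every bidder is a single user, we place the best polynomial-time ratio between $1/2$ and $1-1/e$. By Remark 2, an improvement would require a rule that is not maximal in range, unless NP = RP. Second, under the hard budget with $\eta\to0$, the threshold $1/2$ of Theorem 5 is unchanged, but we attain $1-1/e$ with unlimited computation only when $f$ is additive.
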